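\documentclass[a4paper,11pt]{amsart}

\usepackage{times}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pf}{\mathrm{pf}}
\newcommand{\haf}{\mathrm{haf}}
\newcommand{\PM}{\mathrm{pm}}
\renewcommand{\O}{\mathrm{O}}
\renewcommand{\phi}{\varphi}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{definition}{Definition}

\title{The complexity of the Euler form of pinched metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $0<\delta<1/10$.
In every sufficiently large even dimension $n$ we construct a positively curved, $\delta$-pinched curvature tensor with negative Euler form, and we prove that deciding the sign of the Euler form of $\delta$-pinched tensors is \#P-hard.
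In contrast, for pinching $1-\exp(-C\sqrt{\log n})$, with $C$ an absolute constant, we give a randomized algorithm which computes the Euler form to any inverse polynomial relative error in polynomial time.
It rests on a dimension estimate for fermionic operators, which also bounds the roots of the Pfaffian characteristic polynomial of a curvature tensor.
\end{abstract}

\maketitle

\section{Introduction}

The Euler form of a Riemannian manifold of dimension $n=2m$ is the Pfaffian of its curvature matrix.
B\"ar \cite{Baer} developed his version of the Faddeev-LeVerrier algorithm in order to compute this form; see \cite{Jung} for the computer algebra setting.
His algorithm needs polynomially many operations in the algebra of even forms.
That algebra has dimension $2^{n-1}$, however, and the cost in scalar operations is $2^nn^{\O(1)}$.

We ask whether the exponential cost can be avoided if we only want an approximate value, or just the sign, and if the sectional curvature is pinched.
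The sign matters because of Hopf's conjecture, which predicts the sign of the Euler characteristic from that of the curvature.

There is a reason to expect a positive answer.
If the curvature operator is diagonal in a basis $e_i\wedge e_j$, then the Euler form is the hafnian of the matrix of sectional curvatures.
Barvinok \cite{Barvinok} approximates hafnians with entries in $[\delta,1]$ in quasi-polynomial time, for every fixed $\delta>0$.
We will see that for general curvature tensors the answer depends on $\delta$.

Positive curvature forces the Euler form to be positive in dimension four \cite{Chern}, but not in dimension six \cite{Geroch,Klembeck}.
In Section~\ref{sec:negative} we construct, for every $\delta<1/10$ and all large even $n$, a positively curved $\delta$-pinched tensor with negative Euler form.
We are not aware of earlier examples with a pinching constant independent of $n$.

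In Section~\ref{sec:hard} we use these tensors to show that, for every $\delta<1/10$, deciding the sign of the Euler form of a $\delta$-pinched tensor is \#P-hard under Turing reductions.
This rules out polynomial time approximation with any relative error less than one, unless all problems in \#P can be solved in polynomial time.
Hardness of exact evaluation goes back to Valiant \cite{Valiant}; compare \cite{IW} for hyperpfaffians.
The idea of extracting exact values from a sign oracle is familiar from \cite{Aaronson,GJ}.
Our task is to keep all queries uniformly pinched.

In Section~\ref{sec:algorithm} we show that the situation changes for $\delta=1-\exp(-C\sqrt{\log n})$.
Here a randomized algorithm achieves relative error $\eta\ge n^{-\log n}$ with $\O(n^6\eta^{-2}\log^2(n/\eta))$ operations.
As in \cite{Barvinok}, it truncates the logarithm of a polynomial inside a disc without zeros.
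The disc is provided by Section~\ref{sec:roots}, where we combine the tree expansion of \cite{BK,AR} with a new estimate for polynomials in anticommuting operators.
For related estimates in degree four see \cite{Christiansen}.
We obtain along the way that the roots of the Pfaffian characteristic polynomial of a curvature tensor are bounded by $\exp(C\sqrt{\log n})$ times the largest absolute sectional curvature.

Section~\ref{sec:application} contains the consequences for closed manifolds.
The range between the two pinching constants remains open.
Our results concern large dimensions, and we have not tried to make the constants small enough for practical computation.
Throughout, $C$ denotes an absolute constant which may change from one occurrence to the next.

\section{The Euler form}
\label{sec:euler}

\subsection{Definition of the Euler form}
Let $R$ be an algebraic curvature tensor on $\R^n$, $n=2m$.
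Its sectional curvature is $K(x,y)=R(x,y,x,y)$ for orthonormal $x,y$.
We write $\|R\|=\max|K|$ and denote the tensor with $K\equiv1$ by $I$.
For $0<\delta\le1$ we call $R$ \emph{$\delta$-pinched} if $\delta\le K/\kappa\le1$ for some real $\kappa\ne0$.

The curvature matrix has the entries $\Omega_{ij}=\sum_{k<l}R_{ijkl}\,e^k\wedge e^l$.
We identify the Euler form with the number $\chi(R)$ given by
$$
\pf(\Omega)=\chi(R)\,e^1\wedge\cdots\wedge e^n .
$$
It is a homogeneous polynomial of degree $m$ in $R$ with integer coefficients.

\subsection{Properties of the Euler form}
Consider the exterior algebra with generators $e^1,f^1,\ldots,e^n,f^n$.
We omit the wedge signs and let $\int$ extract the coefficient of $e^1f^1\cdots e^nf^n$.
Put
$$
\omega=\sum_i e^if^i,\qquad U_R=-\frac14\sum_{i,j,k,l}R_{ijkl}\,e^ke^lf^if^j=-\sum_{i<j}\Omega_{ij}f^if^j .
$$
We have $U_R^m/m!=(-1)^m\pf(\Omega)f^1\cdots f^n$ and $\int e^1\cdots e^nf^1\cdots f^n=(-1)^m$.
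Hence
\begin{equation}
\chi(R)=\int\exp(U_R).
\label{eq:berezin}
\end{equation}
It follows that the pull-back by a linear map $B$ satisfies
\begin{equation}
\chi(B^*R)=\det(B)^2\chi(R).
\label{eq:trafo}
\end{equation}

\begin{ex}
We have $U_I=\omega^2/2$ and $\int\omega^n=n!$.
Thus $\chi(I)=(n-1)!!$.
\end{ex}

\begin{ex}\label{ex:haf}
For covectors $u,v$ the tensor $D_{u,v}=(u\wedge v)\otimes(u\wedge v)$ is a curvature tensor.
The element $U_{D_{u,v}}$ is a product of four elements of degree one, so its square vanishes.
Therefore $\chi(R+\tau D_{u,v})$ is an affine function of $\tau$.

For $R=\sum_{i<j}a_{ij}D_{e^i,e^j}$ we get $U_R=\sum_{i<j}a_{ij}e^if^ie^jf^j$ and $\chi(R)=\haf(a_{ij})$.
If $(a_{ij})$ is the adjacency matrix of a graph $G$, we call this tensor $R_G$.
Then $\chi(R_G)$ is the number $\PM(G)$ of perfect matchings.
\end{ex}

As in \cite{Baer}, $J$ will denote a block diagonal matrix with blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$.

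\section{Pinched curvature with negative Euler form}
\label{sec:negative}

\subsection{A Gaussian formula}
A skew-symmetric bilinear form $A$ gives rise to the curvature tensor
$$
R_A(x,y,z,w)=A(x,z)A(y,w)-A(x,w)A(y,z)+2A(x,y)A(z,w),
$$
known from the projective spaces.
Its sectional curvature is $3A(x,y)^2$.
With
$$
Y=\sum_{i,j}A_{ij}e^if^j,\qquad P=\frac12\sum_{i,j}A_{ij}e^ie^j,\qquad Q=\frac12\sum_{i,j}A_{ij}f^if^j
$$
we find
$$
U_{R_A}=\tfrac12Y^2-2PQ=\tfrac12\big(Y^2+(P-Q)^2+(iP+iQ)^2\big).
$$
For $\xi\in\R^3$ put $\sigma(A,\xi)=\xi_1Y+\xi_2(P-Q)+i\xi_3(P+Q)$.
This is bilinear in $A$ and $\xi$.

If $X$ has degree two and $a$ is a standard Gaussian variable, then $\exp(X^2/2)=\E\exp(aX)$.
This is the Hubbard-Stratonovich transformation.
For $R=\alpha I+\sum_{\gamma=1}^3R_{A_\gamma}$ with $\alpha>0$ it turns \eqref{eq:berezin} into
\begin{equation}
\chi(R)=\E\int\exp\Big(\sqrt\alpha\,a\,\omega+\sum_{\gamma=1}^3\sigma(A_\gamma,y_\gamma)\Big).
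\label{eq:gauss}
\end{equation}
Here $y$ is a $3\times3$-matrix with columns $y_\gamma$, and $(a,y)$ is standard Gaussian in $\R^{10}$.
If the $A_\gamma$ are simultaneously block diagonal, the integral is the product of the integrals for the blocks.
We need two kinds of blocks.

\begin{lemma}\label{lem:blocks}
\begin{enumerate}
\item[(i)] On $\R^2$ we have $\int\exp(t\omega+\sigma(J,\xi))=t^2+|\xi|^2$.
\item[(ii)] On $\R^4=\mathbb H$ let $J_1,J_2,J_3$ be left multiplication by the three imaginary units.
Then $h(t,y)=\int\exp\big(t\omega+\sum_\gamma\sigma(J_\gamma,y_\gamma)\big)$ is a homogeneous quartic polynomial, and $h(0,y)=-3$ for every orthogonal matrix $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
The skew-symmetric matrix of the $2$-form $t\omega+\sigma(A,\xi)$ is $t\,(1\otimes J)+A\otimes s(\xi)$, where
$$
s(\xi)=\begin{pmatrix}\xi_2+i\xi_3&\xi_1\\ \xi_1&-\xi_2+i\xi_3\end{pmatrix}.
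$$
The integral of the exponential of a $2$-form is the Pfaffian of its matrix, and in our case it is monic in $t$.
The matrix $q(\xi)=J^{-1}s(\xi)$ has trace $0$ and determinant $-|\xi|^2$, so $q(\xi)^2=|\xi|^2$.
In (i), the square of the integral is therefore $\det(t+J\otimes q(\xi))=(t^2+|\xi|^2)^2$.

In (ii), write $J_\gamma\otimes q(y_\gamma)=iN_\gamma$, so that $h(t,y)^2=\det(t+i\sum_\gamma N_\gamma)$.
If $y$ is orthogonal, the $q(y_\gamma)$ are anticommuting involutions of $\C^2$, and their product is $\pm i$.
The $J_\gamma$ anticommute as well, and $J_1J_2J_3=-1$.
Hence the $N_\gamma$ are commuting traceless involutions of $\C^8$ whose product is $\pm1$.
Each of the four admissible triples of eigenvalues thus occurs twice.
Up to a common sign, $\sum_\gamma N_\gamma$ has the eigenvalues $3,-1,-1,-1$, each taken twice.
We conclude that $h(t,y)=(t\pm3i)(t\mp i)^3$, which equals $-3$ at $t=0$.
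\end{proof}

\subsection{The construction}
We use one quaternionic block, together with many planar blocks which force $y$ to be nearly a multiple of an orthogonal matrix.

\begin{thm}\label{thm:negative}
Let $0<\delta<1/10$.
For all sufficiently large even $n$ there is a curvature tensor on $\R^n$ with $\delta<K<1$ and $\chi(R)<0$.
\end{thm}

\begin{proof}
Choose a rational $\alpha\in(0,2/3)$ with $\alpha/(\alpha+6)>\delta$.
Let $v_1,\ldots,v_6\in\R^3$ be the vectors $e_\gamma\pm e_{\gamma'}$, $\gamma<\gamma'$, and continue this sequence periodically.
On $\R^n=\R^4\oplus(\R^2)^{m-2}$ put
$$
A_\gamma=J_\gamma\oplus\bigoplus_{s=1}^{m-2}(v_s)_\gamma\,J,\qquad R=\alpha I+\sum_{\gamma=1}^3R_{A_\gamma}.
$$
For every unit vector $t\in\R^3$ the matrix $\sum_\gamma t_\gamma A_\gamma$ has operator norm at most $\sqrt2$.
Hence $\sum_\gamma A_\gamma(x,x')^2\le2$ for unit vectors $x,x'$, and $\alpha\le K\le\alpha+6$.
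A positive rational multiple of $R$, with a factor independent of $n$, therefore satisfies $\delta<K<1$.

Write $m-2=6l+r$ with $0\le r<6$.
By \eqref{eq:gauss} and Lemma~\ref{lem:blocks},
$$
\chi(R)=\E\big[h(\sqrt\alpha\,a,y)\,F_r\,F_6^{\,l}\big],\qquad F_r=\prod_{s=1}^r\big(\alpha a^2+|yv_s|^2\big).
$$
The integrand is homogeneous, so $\chi(R)$ is a positive multiple of its integral over the unit sphere $S^9$.
We have $\frac16\sum_{s=1}^6v_sv_s^\top=\frac23$.
On $S^9$ the inequality of arithmetic and geometric means gives
$$
F_6^{1/6}\le\alpha a^2+\tfrac23\sum_\gamma|y_\gamma|^2\le\tfrac23 .
$$
Equality holds precisely if $a=0$ and $|y_\gamma\pm y_{\gamma'}|^2=\frac23$ for all $\gamma<\gamma'$, that is, if $a=0$ and $\sqrt3\,y$ is orthogonal.
On this compact set $hF_r$ has the constant value $-\frac13(\frac23)^r$.
As $l\to\infty$, the probability measures on $S^9$ with density proportional to $F_6^{\,l}$ concentrate in every neighborhood of the set.
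The mean of $hF_r$ thus tends to $-\frac13(\frac23)^r$, and $\chi(R)<0$ for large $l$.
\end{proof}

\section{Hardness of the sign}
\label{sec:hard}

\begin{thm}\label{thm:hard}
Let $0<\delta<1/10$.
The following problem is \#P-hard under polynomial time Turing reductions:
given a rational curvature tensor $R$ which is promised to satisfy $\delta\le K\le1$, decide whether $\chi(R)<0$.
\end{thm}

\begin{proof}
We use an oracle for this problem to count perfect matchings in bipartite graphs, which is \#P-hard \cite{Valiant}.

Let $n$ be large, let $R^-$ be the rescaled tensor from the proof of Theorem~\ref{thm:negative}, and let $R^+=\frac12I$.
There is a rational $\beta>0$, independent of $n$, such that $\delta+\beta\le K\le1-\beta$ on the segment from $R^-$ to $R^+$.
Since $\|R\|\le n^2\max|R_{ijkl}|$, the oracle applies to all rational curvature tensors whose entries are within $\beta/n^2$ of those of a point on the segment.

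\emph{Step 1: locating a sign change.}
The tensors $D_{u,v}$ with $u,v\in\{e^i\}\cup\{e^i+e^j\}$ span the space of curvature tensors.
Indeed, if $R$ is orthogonal to all of them, then the biquadratic form $R(x,y,x,y)$ vanishes identically, and so $R=0$.
By linear algebra we can thus write $R^+-R^-=\sum_\nu c_\nu D_\nu$ in polynomial time, with $D_\nu$ among these tensors.

We walk from $R^-$ to $R^+$ in $L$ rounds, adding in each round the tensors $c_\nu D_\nu/L$ one after the other.
An integer $L$ with polynomially many digits ensures that the walk stays within $\beta/(2n^2)$ of the segment, even if any one step is doubled.
Each point of the walk can be computed from its number in polynomial time.
Since $\chi(R^-)<0<\chi(R^+)$, binary search finds a step which starts with $\chi<0$ and ends with $\chi\ge0$.
We double this step.
By Example~\ref{ex:haf} we obtain $R_0$, $D=D_{u,v}\neq0$ and $\tau_0\in\Q$ with
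$$
\chi(R_0)<0<\chi(R_0+\tau_0D).
$$

\emph{Step 2: recovering a rational function.}
Let $T$ be any rational curvature tensor.
Then
$$
\chi\big(R_0+t(T-R_0)+\tau\tau_0D\big)=p(t)+\tau q(t)
$$
with $p,q\in\Q[t]$ of degree at most $m$.
The bit sizes of their coefficients have an a priori polynomial bound, and $p(0)<0<p(0)+q(0)$.
We can therefore specify $t_0>0$ of polynomial bit size such that, for $0\le t\le t_0$, these two inequalities persist and the oracle applies for all $0\le\tau\le1$.

For $t=jt_0/(2m)$, $j=0,\ldots,2m$, bisection in $\tau$ yields polynomially many digits of the rational number $-p(t)/q(t)$.
Continued fractions then yield its exact value.
Now solve the linear equations $\tilde p(t)=\tilde q(t)\,p(t)/q(t)$ at these $2m+1$ points for polynomials of degree at most $m$, not both zero.
For degree reasons $\tilde pq=p\tilde q$.
After cancelling common factors we know the rational function $p/q$.
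In particular, we know $p(1)/q(1)$ whenever $q(1)\ne0$.

\emph{Step 3: counting.}
Choose an invertible rational matrix $B$ with $D=B^*D_{e^1,e^2}$.
For a graph $G$ with $n$ vertices put $T=B^*R_G$.
By \eqref{eq:trafo} and Example~\ref{ex:haf},
$$
p(1)=\det(B)^2\,\PM(G),\qquad q(1)=\tau_0\det(B)^2\,\PM(G-\{1,2\}).
$$
Hence we can compute $\PM(G)/\PM(G-\{1,2\})$ if the denominator does not vanish.
This works for small graphs too, because we may add disjoint edges.
Given a bipartite graph, we first find a perfect matching or determine that there is none.
We then delete the matched pairs one at a time.
All denominators are positive, and the product of the ratios is $\PM(G)$.
\end{proof}

Since $\chi(-R)=(-1)^m\chi(R)$, computing the sign is equally hard for $-1\le K\le-\delta$.

\section{The Pfaffian characteristic polynomial}
\label{sec:roots}

The Pfaffian characteristic polynomial of \cite{Baer} involves the choice of an auxiliary matrix.
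For curvature there is a canonical choice, the curvature matrix of the unit sphere.
For a curvature tensor $W$ we define
$$
\Psi(t)=\frac{\chi(tI+W)}{(n-1)!!},\qquad Z(z)=\int\exp(\omega+zU_W)=\sum_{k=0}^mZ_kz^k .
$$
Expanding \eqref{eq:berezin} and using $U_I=\omega^2/2$ gives
\begin{equation}
\chi(tI+W)=\sum_{k=0}^m(n-2k-1)!!\,Z_k\,t^{m-k}.
\label{eq:PsiZ}
\end{equation}
We will bound the Taylor coefficients of $\log Z$.
Most of the work goes into an estimate for operators.
From now on $d=2n$.

\subsection{Tree operators}
The \emph{norm} of a tensor on $\C^d$ is the maximum of its modulus on tuples of unit vectors.

\begin{definition}
At each vertex of a finite tree place a tensor of order between $1$ and $4$ and of norm at most $1$.
Assign distinct slots of this tensor to the adjacent edges, and contract along all edges.
The result is called a \emph{tree tensor}.
Its remaining slots, numbered in any order, are its \emph{legs}.
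\end{definition}

Contracting from the leaves inwards shows that a tree tensor has norm at most $1$.
We again get a tree tensor if we insert a unit vector into a leg, or if we join legs of two tree tensors by a matrix $B$ with $\|B\|\le1$.
If we join two legs of the same tree tensor by $B=\sum_ie_i\otimes B^\top e_i$, we get a sum of $d$ tree tensors.

\begin{lemma}\label{lem:cut}
A tree tensor with $p\ge3$ legs can be cut along an edge into two parts with at least $p/4$ legs each.
If $p$ is odd, it can also be cut so that one part has an even number $q$ of legs, with $2\le q\le2p/3$.
\end{lemma}

\begin{proof}
After inserting identity matrices, each leg sits at a leaf of its own.
There is a vertex whose removal leaves components with at most $p/2$ legs each.
Since $p\ge3$, it carries no leg.
There are at most four components, and cutting off the largest proves the first assertion.

Let $p$ be odd.
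If some component has a positive even number of legs, we cut it off.
Otherwise exactly three components have legs, each an odd number.
We cut off the largest, and the rest is the required part.
\end{proof}

\begin{definition}
A \emph{system of fields} is a set of $d$-tuples $\psi=(\psi_1,\ldots,\psi_d)$ of operators on a finite-dimensional Hilbert space, closed under entrywise adjoints, such that any two members satisfy
$$
\psi_i\psi'_j+\psi'_j\psi_i=B_{ij}
$$
for a scalar matrix $B$ with $\|B\|\le1$.
A \emph{tree operator} of degree $p$ is an operator
$$
F=\sum_{i_1,\ldots,i_p}\Phi_{i_1\cdots i_p}\,\psi^1_{i_1}\cdots\psi^p_{i_p},
$$
where $\Phi$ is a tree tensor and $\psi^1,\ldots,\psi^p$ belong to one system of fields.
\end{definition}

Let $\lambda_r$ be the supremum of $\|F\|/d^r$ over all tree operators of degree $2r+1$.
Applying the anticommutation relation to $\psi$ and its adjoint gives $\|\sum_ix_i\psi_i\|\le|x|$.
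Thus $\lambda_0\le1$ and all $\lambda_r$ are finite.
Adjoints and unimodular multiples of tree operators are tree operators.
We record three more facts.

\begin{enumerate}
\item[(a)] A tree operator of degree $2r\ge2$ has norm at most $\lambda_{r-1}d^r$.
To see this, write it as $\sum_i\psi^1_iF_i$.
\item[(b)] Reordering the factors of a tree operator $F$ of degree $p$ produces $\pm F$ plus at most $p^2d$ tree operators of degree $p-2$.
Indeed, each transposition of adjacent factors contributes one term in which two legs are joined.
\item[(c)] If $F$ has degree $p$ and $Y$ has even degree $q$, in the same system, then $[F,Y]$ is a sum of $pq$ tree operators of degree $p+q-2$.
Here each term joins two different trees.
\end{enumerate}

\subsection{Almost commuting operators}
The triangle inequality bounds $\sum_{j=1}^dA_jY_j$ with the loss of a factor $d$.
There is no such loss if the $Y_j$ commute with each other and with the $A_k$, and the next lemma is a quantitative form of this.
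Its proof is modelled on the joint measurement of Arthurs and Kelly \cite{AK}.
We write $A(x)=\sum_jx_jA_j$ and $Y(x)=\sum_jx_jY_j$.

\begin{lemma}\label{lem:measure}
Let $A_1,\ldots,A_d$ and $Y_1,\ldots,Y_d$ be operators on a finite-dimensional Hilbert space, with $Y_j$ self-adjoint.
Put $T=\frac12\sum_j(A_jY_j+Y_jA_j)$.
Suppose that
$$
\|A(x)\|\le a,\quad\|Y(x)\|\le b,\quad\|[A(y),Y(x)]\|\le\beta,\quad\|[T,Y(x)]\|\le c
$$
for all unit vectors $x,y\in\R^d$.
Then $\|T\|\le C\big(ab+d\beta+\sqrt{dac}\,\big)$.
\end{lemma}

\begin{proof}
We may assume $a,b>0$.
Put $\rho=b+\sqrt{cd/a}$.
Fix a real even Schwartz function $\phi_0$ on $\R$ of $L^2$-norm $1$ whose Fourier transform is supported in $[-1,1]$.
With $s=\rho/\sqrt d$ let $\phi(x)=\prod_j\sqrt s\,\phi_0(sx_j)$.
Then $\|\phi\|_2=1$, the Fourier transform of $\phi$ is supported in the ball of radius $\rho$, and $\||x|\phi\|_2\le Cd/\rho$.

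For unit vectors $f,g$ and $0\le t\le1$ consider the vector-valued Schwartz functions
$$
u_t(x)=\phi(x)e^{itY(x)}f,\qquad v_t(x)=\phi(x)e^{itY(x)}g .
$$
The entire function $x\mapsto e^{itY(x)}$ has norm at most $e^{b|\mathrm{Im}\,x|}$.
By the Paley-Wiener-Schwartz theorem, the Fourier transform of $u_t$ is supported in the ball of radius $\rho+b\le2\rho$.
With $P_j=-i\partial/\partial x_j$, the function $G(t)=\langle v_t,A(P)u_t\rangle$ therefore satisfies $|G(t)|\le2a\rho$.
Its derivative is
$$
\dot G(t)=\langle v_t,i[A(P),Y(x)]u_t\rangle=\langle v_t,Tu_t\rangle+i\langle v_t,Su_t\rangle,
$$
where $S=\frac12\sum_{j,k}[A_j,Y_k](P_jx_k+x_kP_j)$.
Since $\|e^{-itY(x)}Te^{itY(x)}-T\|\le c|x|$, we have
$$
|\langle v_t,Tu_t\rangle-\langle g,Tf\rangle|\le Ccd/\rho .
$$

To treat $S$ we introduce a second variable $x'$ and put $\tilde u=u_t(x)\phi(x')$, $\tilde v=v_t(x)\phi(x')$.
The operators $X_k=x_k+x_k'$ and $\Pi_j=P_j-P_j'$ commute.
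They all become multiplication operators after a Fourier transform in $x-x'$.
As $\phi$ is real and even, the expectations of $x_k'$, $P_j'$ and $P_j'x_k'+x_k'P_j'$ in $\phi$ vanish.
Hence
$$
\langle v_t,Su_t\rangle=\Big\langle\tilde v,\sum_{j,k}[A_j,Y_k]\,\Pi_jX_k\,\tilde u\Big\rangle .
$$
We can now use the bound $\beta$ pointwise and get
$$
|\langle v_t,Su_t\rangle|\le\beta\,\big\||X|\tilde v\big\|_2\,\big\||\Pi|\tilde u\big\|_2\le\beta\cdot\frac{Cd}\rho\cdot3\rho .
$$
Integration of $\dot G$ over $[0,1]$ yields $|\langle g,Tf\rangle|\le4a\rho+Cd\beta+Ccd/\rho$.
The choice of $\rho$ finishes the proof.
\end{proof}

\subsection{The norm of a tree operator}

\begin{prop}\label{prop:tree}
There is $\nu\le\exp(C\sqrt{\log d})$ such that every tree operator of degree $p$ whose fields $\psi^1,\ldots,\psi^p$ anticommute pairwise has norm at most $(\nu d)^{p/2}$.
\end{prop}

\begin{proof}
We first derive two inequalities for the $\lambda_r$, allowing arbitrary systems of fields.
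Let $F$ have degree $p=2r+1\ge3$.

The second cut of Lemma~\ref{lem:cut} gives families $A_i$ and $Y_i$ of degrees $p-2j$ and $2j$, indexed by the cut edge, where $1\le j\le p/3$.
By (b), $F$ agrees with $\pm\frac12\sum_i(A_iY_i+Y_iA_i)$ up to an error of norm at most $p^2\lambda_{r-1}d^r$.
We apply Lemma~\ref{lem:measure} separately to the real and imaginary parts of the $Y_i$.
For either part, $Y(x)$ and $T$ are averages of tree operators.
By (a) and (c) we may take
$$
a=\lambda_{r-j}d^{r-j},\quad b=\lambda_{j-1}d^j,\quad\beta=p^2\lambda_{r-1}d^{r-1},\quad c=p^2\lambda_{r+j-1}d^{r+j-1}.
$$
Every term in the resulting bound contains exactly $d^r$, and so
\begin{equation}
\lambda_r\le C\max_{1\le j\le(2r+1)/3}\Big(\lambda_{r-j}\lambda_{j-1}+r^2\lambda_{r-1}+r\sqrt{\lambda_{r-j}\lambda_{r+j-1}}\Big).
\label{eq:rec1}
\end{equation}

The first cut of Lemma~\ref{lem:cut} gives parts of degrees $2s+1$ and $2s'+2$, where $s+s'=r-1$ and both $s+1$ and $s'+1$ are at least $(r+1)/8$.
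Using (a), (b) and the triangle inequality we get
\begin{equation}
\lambda_r\le d\max_{s,s'}\lambda_s\lambda_{s'}+p^2\lambda_{r-1}.
\label{eq:rec2}
\end{equation}

Inequality \eqref{eq:rec1} refers to larger indices, so we use an extremal argument instead of induction.
Put
$$
\ell=\sqrt{\log d},\qquad w(r)=(r+1)^{-\ell},\qquad M=\lceil64e^\ell\rceil .
$$
Let $\mu\ge1$ be minimal with $\lambda_r\le\mu^rw(r)$ for $0\le r\le2M$.
If $\mu>1$, then equality holds for some $r\ge1$.

Suppose $r>M$.
Since $d=e^{\ell^2}$, we have $d\,w(s)w(s')\le d\,64^\ell w(r)^2\le w(r)$.
Moreover $w(r-1)\le2^\ell w(r)$.
Thus \eqref{eq:rec2} gives $\mu\le1+CM^22^\ell$.

Suppose $r\le M$.
Then all indices in \eqref{eq:rec1} are at most $2M$.
We have $w(r-j)\le3^\ell w(r)$, $w(j-1)\le1$ and $w(r+j-1)\le w(r)$.
Division by $\mu^rw(r)$ gives
$$
1\le C\big(3^\ell\mu^{-1}+M^22^\ell\mu^{-1}+M3^{\ell/2}\mu^{-1/2}\big),
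$$
whence $\mu\le CM^23^\ell$.

In all cases $\mu\le e^{C\ell}$.
By (a), every tree operator of degree $p\le4M$ has norm at most $(\mu d)^{p/2}$.

Finally put $\nu=e^2\mu$ and let the fields of $F$ anticommute.
We claim that $\|F\|\le d^{-1}(\nu d)^{p/2}$ for all $p\ge M$.
For $p\le4M$ this holds because $e^M\ge d$.
For $p>4M$ we cut the tree into two parts with at least $M$ legs each.
Reordering now produces no error, so $F$ is a sum of $d$ products of two tree operators.
Each factor contributes $d^{-1}$ by induction, and the claim follows.
\end{proof}

\subsection{The cumulants}
Rename the generators $e^1,f^1,\ldots,e^n,f^n$ as $\theta_1,\ldots,\theta_d$.
Then
\begin{equation}
\int\exp(\omega)\,\theta_{i_1}\cdots\theta_{i_p}=\pf\big((J_{i_ai_b})_{a,b}\big)
\label{eq:wick}
\end{equation}
for even $p$.
Indeed, both sides are alternating.
On increasing index tuples both equal $1$ for unions of pairs $\{2i-1,2i\}$, and $0$ otherwise.

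Write $U_W=\sum U_{ijkl}\theta_i\theta_j\theta_k\theta_l$, where the tensor $U$ is $-W/4$ in the slots of type $eeff$ and zero elsewhere.
The form $k(x,y)=W(x,y,x,y)$ satisfies $|k(x,y)|\le\|W\||x|^2|y|^2$, and
$$
6W(x,y,z,w)=\partial_s\partial_t\big|_{s=t=0}\big(k(x+sz,y+tw)-k(x+sw,y+tz)\big).
$$
A real symmetric bilinear form has the same norm as its quadratic form.
Hence $|W(x,y,z,w)|\le\frac43\|W\|$ for real unit vectors.
Passing to complex vectors costs at most $(\sqrt2)^4=4$, so
\begin{equation}
\|U\|\le\tfrac43\|W\|.
\label{eq:normU}
\end{equation}

Define the cumulants $\kappa_k$ by $\log Z(z)=\sum_{k\ge1}\kappa_kz^k/k!$.
Take $k$ copies of $U$, called vertices.
To a perfect matching of their $4k$ slots assign its sign times the contraction of the copies with a matrix $J$ on each pair.
By \eqref{eq:wick}, the sum of these numbers is $k!Z_k$.
Each vertex has an even number of slots, so the numbers are multiplicative over connected components.
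Thus $\kappa_k$ is the sum over those matchings which connect all $k$ vertices.

\begin{prop}\label{prop:cumulants}
There is an absolute constant $C$ such that, with $\Lambda=\exp(C\sqrt{\log n})$,
$$
|\kappa_k|\le k!\,\Lambda n\,(\Lambda n\|W\|)^k\qquad\mbox{for all }k\ge1.
$$
Consequently, $Z(z)=\prod_{j=1}^m(1+w_jz)$ with $|w_j|\le\Lambda n\|W\|$.
\end{prop}

\begin{proof}
We use the tree formula \cite{BK,AR} in the following form.
Let $H$ be a polynomial in variables $s_{vw}=s_{wv}$, where $1\le v<w\le k$.
The sum of the coefficients of those monomials whose variables form a connected graph on $\{1,\ldots,k\}$ equals
$$
\sum_{T}\int_{[0,1]^T}\Big(\prod_{\{v,w\}\in T}\frac{\partial}{\partial s_{vw}}\Big)H\,\big(s^T(t)\big)\,dt .
$$
Here $T$ runs through the $k^{k-2}$ trees on $\{1,\ldots,k\}$, and $s^T_{vw}(t)$ is the minimum of $t$ along the path from $v$ to $w$.
Completed by ones on the diagonal, the matrix $s^T(t)$ is positive semidefinite.

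Assume first that $\|U\|\le1$.
Let $v(a)$ be the vertex of slot $a$ and put $s_{vv}=1$.
The formula computes $\kappa_k$ when it is applied to
$$
H(s)=\sum_{i_1,\ldots,i_{4k}}(U^{\otimes k})_{i_1\cdots i_{4k}}\,\pf\big((s_{v(a)v(b)}J_{i_ai_b})_{a,b}\big).
$$
By the Pfaffian version of Jacobi's formula \cite[Lemma~1]{Baer}, the derivative $\partial/\partial s_{vw}$ selects one slot at $v$ and one at $w$, joins them by $\pm J$, and removes them from the Pfaffian.
There are at most $4!$ selections at each vertex.
The integrand for $T$ is therefore a sum of at most $24^k$ terms
\begin{equation}
\sum_{i_1,\ldots,i_p}\Phi_{i_1\cdots i_p}\,\pf\big((s_{v(a)v(b)}J_{i_ai_b})_{a,b}\big),\qquad p=2k+2,
\label{eq:term}
\end{equation}
with tree tensors $\Phi$.

Choose unit vectors $u_v\in\R^k$ with $s_{vw}=\langle u_v,u_w\rangle$.
On the exterior algebra of $\C^d\otimes\C^k$ let $\varepsilon$ denote exterior multiplication and put
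$$
\psi^v_i=\frac1{\sqrt2}\Big(\varepsilon(e_i\otimes u_v)+\sum_jJ_{ij}\,\varepsilon(e_j\otimes u_v)^*\Big).
$$
These operators anticommute because $J$ is skew-symmetric.
The anticommutator of $\psi_i^v$ and $(\psi_j^w)^*$ is $s_{vw}\delta_{ij}$ because $J$ is orthogonal.
Together with their adjoints they thus form a system of fields.
Furthermore,
$$
\big\langle1,\psi^{v(1)}_{i_1}\cdots\psi^{v(p)}_{i_p}1\big\rangle=2^{-p/2}\,\pf\big((s_{v(a)v(b)}J_{i_ai_b})_{a,b}\big).
$$
Indeed, only the $\varepsilon^*$-part of the first factor contributes, and moving it to the right reproduces the Laplace expansion of the Pfaffian.
By Proposition~\ref{prop:tree}, the term \eqref{eq:term} has modulus at most $(2\nu d)^{k+1}$.

For general $W$, scaling and \eqref{eq:normU} now give
$$
|\kappa_k|\le k^{k-2}\,24^k\,(4\nu n)^{k+1}\big(\tfrac43\|W\|\big)^k\le k!\,4\nu n\,(128e\,\nu n\|W\|)^k .
$$
Any $\Lambda\ge128e\nu$ will do.
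The series for $\log Z$ converges if $\Lambda n\|W\||z|<1$, so $Z$ has no zeros there.
\end{proof}

We fix $\Lambda$ for the rest of the paper.
By enlarging its constant we arrange that $\Lambda\ge10^4$ and $\Lambda\ge\log^2n+\log n+2$.

\subsection{The roots}

\begin{thm}\label{thm:roots}
For every curvature tensor $W$, all complex roots of $\Psi$ satisfy $|t|\le33\Lambda\|W\|$.
\end{thm}

\begin{proof}
The Schur-Szeg\H o theorem \cite[\S16]{Marden} says the following.
If the monic polynomials $\sum_k\binom mka_kt^{m-k}$ and $\sum_k\binom mkb_kt^{m-k}$ have their roots in $|t|\le r$ and $|t|\le r'$, respectively, then $\sum_k\binom mka_kb_kt^{m-k}$ has its roots in $|t|\le rr'$.
We take $\binom mka_k=Z_k$ and $b_k=(n-2k-1)!!/(n-1)!!$.
By \eqref{eq:PsiZ} and Proposition~\ref{prop:cumulants}, it suffices to show that $g(z)=\sum_k\binom mkb_kz^k$ has no zeros in $|z|\le n/33$.

Kummer's transformation gives
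$$
g(z)={}_1F_1\big(-m;\tfrac12-m;\tfrac z2\big)=e^{z/2}\sum_{k=0}^\infty\frac{(\frac12)_k}{k!}\,\frac{(-z/2)^k}{(\frac12-m)_k},
$$
where $(x)_k$ is the rising factorial.
For $k\le m$ we have
$$
|(\tfrac12-m)_k|\ge2^{-k}m!/(m-k)!\ge(m/2e)^k,
$$
and for $k>m$ we have
$$
|(\tfrac12-m)_k|\ge2^{-k}m!\,(k-m)!\ge4^{-k}k!\ge(m/4e)^k .
$$
For $|z|\le n/33$ the $k$-th term of the series is thus bounded by $3^{-k}$.
The constant term dominates, and $g(z)\ne0$.
\end{proof}

\section{An algorithm for nearly constant curvature}
\label{sec:algorithm}

Exact evaluation remains \#P-hard arbitrarily close to constant curvature, because $m+1$ values of $\chi(I+tR_G)$ determine $\PM(G)$.
Approximation, however, becomes possible.
We count arithmetic operations, evaluations of $\exp$ and $\log$, and uniform random choices at unit cost.

\begin{thm}\label{thm:algorithm}
There are an absolute constant $C$ and a randomized algorithm with the following property.
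Given a $(1-\exp(-C\sqrt{\log n}))$-pinched curvature tensor $R$ and $n^{-\log n}\le\eta<1$, the algorithm performs $\O(n^6\eta^{-2}\log^2(n/\eta))$ operations.
With probability at least $3/4$ it returns $\chi(R)(1+\O(\eta))$.
The implied constants are absolute.
\end{thm}

\subsection{Derivation of the algorithm}
Choose $C$ such that $\exp(-C\sqrt{\log n})\le\frac12\Lambda^{-3}$.
After division by $K(e_1,e_2)$ we have $R=I+W$ with $\|W\|\le\Lambda^{-3}$.
Since the double factorials are Gaussian moments, \eqref{eq:PsiZ} reads
\begin{equation}
\chi(R)=\frac1{\sqrt{2\pi}}\int_0^\infty x^{(n-1)/2}e^{-x/2}\,Z(1/x)\,dx .
\label{eq:integral}
\end{equation}
Divided by $(n-1)!!$, the weight in this integral is the chi-squared density with $n+1$ degrees of freedom.

\emph{Restricting the integral.}
By Proposition~\ref{prop:cumulants} we have $|w_j|\le10^{-4}n$.
Hence $0.99^m\le Z(1/x)\le1.01^m$ for $x\ge n/100$.
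We measure contributions to \eqref{eq:integral} in units of $(n-1)!!$, which is at least $(n/2e)^m$.
The range $x<n/100$ contributes at most $(2e/50)^m$ in modulus, because there $|x^mZ(1/x)|\le(n/50)^m$.
The range $x>10n$ contributes at most $1.01^m\,2^{(n+1)/2}e^{-5n/2}$, by Markov's inequality for $e^{x/4}$.
The same estimates with $Z=1$ show that $[n/100,10n]$ has probability at least $\frac12$.
This interval thus contributes at least $\frac12\,0.99^m$.
Restricting \eqref{eq:integral} to it causes a relative error $\O(e^{-n})=\O(\eta)$.

\emph{Truncating the logarithm.}
Put $k_0=\lceil\log(2n/\eta)\rceil$, so that $k_0\le\Lambda$.
For $|z|\le100/n$, Proposition~\ref{prop:cumulants} gives
$$
\sum_{k>k_0}\frac{|\kappa_kz^k|}{k!}\le\Lambda n\sum_{k>k_0}\Lambda^{-k}\le2n\Lambda^{-k_0}\le\eta .
$$

\emph{Estimating the cumulants.}
Given a connected matching of the $4k$ slots, choose a spanning tree.
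On each of the other $k+1$ edges write $J=\sum_ie_i\otimes J^\top e_i$.
The contraction becomes a sum of $d^{k+1}$ contractions of trees without legs.
By \eqref{eq:normU}, each of them has modulus at most $(\frac43\|W\|)^k$.
Each can be evaluated from the leaves inwards with $\O(kn^4)$ operations.

Choose the matching and the $k+1$ indices uniformly at random.
Let $X_k=0$ if the matching is disconnected.
Otherwise let $X_k$ be $(4k-1)!!\,d^{k+1}$ times the signed tree contraction.
Then $\E X_k=\kappa_k$.
Since $(4k-1)!!/k!\le(16ek)^k$, we have for $k\le k_0$
\begin{equation}
\frac{|X_k|}{k!}\Big(\frac{100}n\Big)^k\le2n\,(12000\,k\|W\|)^k\le2n\,2^{-k}.
\label{eq:sample}
\end{equation}
Let $\tilde\kappa_k$ be the mean of $N=\lceil(8n/\eta)^2\rceil$ independent samples.
Then
$$
\E\sum_{k\le k_0}\frac{|\tilde\kappa_k-\kappa_k|}{k!}\Big(\frac{100}n\Big)^k\le\frac{2n}{\sqrt N}\le\frac\eta4 .
$$
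With probability at least $3/4$, the polynomial $\tilde L(z)=\sum_{k\le k_0}\tilde\kappa_kz^k/k!$ is therefore within $2\eta$ of $\log Z(z)$ on the whole disc $|z|\le100/n$.

\subsection{Implementation}
The algorithm has three steps.
\begin{enumerate}
\item Put $\kappa=K(e_1,e_2)$ and $W=R/\kappa-I$.
\item For $k=1,\ldots,k_0$ compute $\tilde\kappa_k$ from $N$ samples.
\item Replace $Z$ by $\exp\tilde L$ in \eqref{eq:integral}, form a Riemann sum over $[n/100,10n]$ with mesh at most $\eta$, and multiply by $\kappa^m$.
\end{enumerate}
The integrand is positive, so replacing $Z$ causes a relative error $\O(\eta)$.
By \eqref{eq:sample}, the logarithmic derivative of the new integrand is bounded by an absolute constant.
Hence the Riemann sum also has relative error $\O(\eta)$, with $\O(n/\eta)$ nodes.
The cost is dominated by the second step and equals $\O(Nk_0^2n^4)$.
This proves Theorem~\ref{thm:algorithm}.

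\subsection{Remarks}
There is a deterministic variant which is closer to LeVerrier's method.
Let $R=I+W$ with $0<\vartheta=33\Lambda\|W\|\le\frac12$, and let $p_k$ be the power sums of the roots of $\Psi$.
By Theorem~\ref{thm:roots}, the series $\log\Psi(1)=-\sum_kp_k/k$ may be truncated after $k_0$ terms with error at most $m\vartheta^{k_0}$.
The coefficients $Z_1,\ldots,Z_{k_0}$ involve only forms of degree at most $4k_0$ and can be computed with $n^{\O(k_0)}$ operations.
Then \eqref{eq:PsiZ} and Newton's identities give $p_1,\ldots,p_{k_0}$.
The total cost is $n^{\O(\log(n/\eta))}$.
If $\|W\|\le n^{-a}$ for a fixed $a>0$ and $n$ is large, it is polynomial in $n$ and $1/\eta$.

\section{An application in differential geometry}
\label{sec:application}

The tensors of Theorem~\ref{thm:negative} occur on closed manifolds without loss of pinching.
The cutoff argument below is an instance of local flexibility, compare \cite{BH}.

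\begin{cor}
Let $0<\delta<1/10$ and let $n=2m$ be sufficiently large.
Then $S^n$ has a metric with $\delta<K<1$ such that $\chi(R)<0$ on a nonempty open set.
Every closed hyperbolic $n$-manifold has a metric with $-1<K<-\delta$ such that $(-1)^m\chi(R)<0$ on a nonempty open set.
\end{cor}

\begin{proof}
Let $R^-$ be as in Theorem~\ref{thm:negative} and let $g_0$ have constant curvature $\frac12$.
In normal coordinates about a point put
$$
h_{ij}=-\tfrac13\sum_{k,l}(R^--\tfrac12I)_{ikjl}\,x^kx^l .
$$
For $\epsilon>0$ choose a smooth function $0\le\zeta\le1$ of $r=|x|$ which equals $1$ near $0$, vanishes for $r\ge\epsilon$, and satisfies $|r\zeta'|+|r^2\zeta''|\le\epsilon$.
A slowly varying function of $\log r$ has these properties.
In these coordinates the curvature tensor of $g_0+\zeta h$ is $(1-\zeta)\frac12I+\zeta R^-$, up to an error which tends to zero uniformly with $\epsilon$.
The condition $\delta<K<1$ is open and convex, so it holds for small $\epsilon$.
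At the origin the curvature is $R^-$.
For the second assertion use $-R^-$ and constant curvature $-\frac12$.
\end{proof}

These metrics do not contradict Hopf's conjecture, since the total integral is unchanged.
They show that no pointwise argument can prove it for $\delta<1/10$ in large dimensions.

At the other end, Theorem~\ref{thm:roots} fixes the sign as a by-product.
If $\delta\le K\le1$ with $\delta=1-1/(33\Lambda)$, write $R=tI+W$ with $t=(1+\delta)/2$.
The roots of $\Psi$ then have modulus at most $\frac12<t$, so $\chi(R)>0$.
By the Gauss-Bonnet-Chern theorem, Hopf's conjecture holds under this pointwise pinching, for either sign of the curvature.
The classical sufficient conditions \cite{BoKa,DX} require $1-\delta=\O(1/n)$.

We have not been able to remove the dependence of $\Lambda$ on $n$.
In particular, we do not know whether quarter pinching determines the sign of the Euler form, or whether it permits efficient approximation.

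\end{document}
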